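\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\be}{\unrhd_b}
\newcommand{\up}{\mathsf{update}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Zed}{\mathbb{Z}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of convergence for random search with a
  multilevel grid archive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Laumanns: random search
with a multilevel grid archive of size $k$ converges almost surely to
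an $\e$-Pareto set, where $\e$ is the cell size of the finest grid
level on which $k$ points suffice. The proof uses no potential
function, no ordering of archives and no Markov chain. Convergence is
obtained by following a single solution, and the value of $\e$ by the
pigeonhole principle. The theorem relies on the grid levels being
nested. The rounding formula printed in the original preprint does not
have this property, and a three-point example shows that the statement
is false for that formula. We prove the theorem for nested grids, with
the original update rule and the original expression for $\e$. A
change of the rounding constant gives such a grid for every problem.
\end{abstract}

\section{Introduction}

Let $\X$ be a finite nonempty search space on which the components of
$f = (f_1,\ldots,f_m) : \X \to \Real^m$ are to be maximized
simultaneously. Solutions are compared as follows.

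\begin{definition}[Pareto dominance]
We write $x \succeq y$ if $f_i(x) \ge f_i(y)$ for all $i$. If in
addition $f(x) \ne f(y)$, then $x$ dominates $y$, written $x \succ y$.
The Pareto set $\X^*$ consists of the points that are not dominated. A
set is independent if $x \succeq y$ holds for no two distinct members
$x,y$.
\end{definition}

An algorithm with room for only $k \ge 1$ solutions can in general
represent $\X^*$ only approximately.

\begin{definition}[$\e$-Pareto set]
For a number $\e \ge 0$, we write $x \succ_\e y$ if $f_i(x) + \e \ge
f_i(y)$ for all $i$. An $\e$-Pareto set is an independent set $\A
\subseteq \X^*$ such that every $y \in \X$ has some $a \in \A$ with
$a \succ_\e y$.
\end{definition}

Random search draws $x_1, x_2, \ldots$ independently and uniformly
from $\X$ and keeps the \emph{archives}
\[
\A_0 = \emptyset, \qquad \A_t = \up(\A_{t-1},x_t),
\]
where $\up$ is the rule of \cite{L07}, restated below as
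Algorithm~\ref{up}. Our aim is to show that $\A_t$ almost surely
converges, that is, becomes constant, and that the limit is an
$\e$-Pareto set with the value of $\e$ given in
\cite[Theorem~4]{L07}.

\section{Related work and previous results}

Rudolph and Agapie \cite{RA00} obtained convergence of a bounded
archive to a subset of $\X^*$, without a bound on $\e$. The archives
of Laumanns, Thiele, Deb and Zitzler \cite{LTDZ02} achieve a
prescribed $\e$, at a size that depends on the objective ranges. The
adaptive grid archive analyzed by Knowles and Corne \cite{KC03} has a
prescribed size but may oscillate forever.

Laumanns \cite{L07} introduced the multilevel grid in order to have a
size bound, convergence and a quality bound together. His analysis
assigns to each archive an infinite series whose coefficients count
the covered points on each level. He shows that this potential is
strictly monotone for a dominance order on sets, deduces that it grows
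whenever the archive changes, and concludes that the underlying Markov
chain is absorbing. The journal version with Zenklusen \cite{LZ11},
which we know only from its abstract and from later accounts, is also
based on a potential function. L\'opez-Ib\'a\~nez, Knowles and
Laumanns \cite{LKL11} and Li, L\'opez-Ib\'a\~nez and Yao \cite{LLY23}
study monotonicity and stabilization of archives along arbitrary input
sequences, a viewpoint that we adopt. In \cite{LLY23} the monotonicity
of the multilevel grid archive is again traced to a quality indicator.
Opris \cite{O25} analyzes a variant of this archive on a benchmark
problem.

The statement in \cite{L07} needs one correction. Its box index is
$\lfloor 2^{-b}z + 1/2 \rfloor$, and its Lemma~1 asserts that the
resulting levels are nested. Example~\ref{ex} below shows that with
this index both the lemma and the convergence theorem fail. The index
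$\lfloor 2^{-b}z \rfloor$, found in later descriptions of the archive
such as \cite{O25}, does give nested levels. We prove the theorem for
all grids that have the properties asserted in \cite{L07}, and we
exhibit one that has them for every $f$. Thus no restriction is placed
on the optimization problem.

The simplification offered here is that archives are never evaluated
or ranked. We attach a level to each update, treating ordinary Pareto
dominance as the level $-\infty$, and observe that no solution can be
accepted again and again on the highest level that remains active.
Passing to the highest recurring level is a standard device, familiar
from lexicographic termination proofs and priority arguments. From
\cite{L07} we take the observation that a replacement loses nothing on
coarser levels, the argument for Theorem~\ref{the:pareto}, and the idea
of extracting $k+1$ incomparable boxes from a rejection. Everything
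that is used is proved below.

\section{Stochastic convergence analysis}

We first set up the grid and read off three facts from the update
rule. These imply that the archive stops changing and that an archive
which cannot change has the required quality. Probability enters only
in the last step.

\begin{definition}[box-dominance]
A grid is given by real offsets $\theta_b$, $b \in \Zed$. Put
$r_b(z) = \lfloor 2^{-b} z + \theta_b \rfloor$ and write $x \be y$ if
$r_b(f_i(x)) \ge r_b(f_i(y))$ for all $i$. We add a level
$b = -\infty$, on which $\be$ means $\succeq$ and $2^b = 0$.

A set $b$-covers a point $y$ if $x \be y$ for one of its members $x$,
and it $b$-covers $\X$ if it $b$-covers every point. It is
$b$-independent if $x \be y$ holds for no two distinct members $x,y$.
\end{definition}

Each relation $\be$ is reflexive and transitive. The floor function is
monotone, and $\lfloor u \rfloor \ge \lfloor v \rfloor$ implies
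$u + 1 > v$. Hence
\begin{equation}
\label{eq:eps}
x \succeq y \quad\Longrightarrow\quad x \be y
\quad\Longrightarrow\quad x \succ_{2^b} y .
\end{equation}
As $\X$ is finite, it follows that $\be$ equals $\succeq$ for all
sufficiently small $b$.

\begin{definition}[admissible grid]
A grid is admissible if on some level $b \in \Zed$ we have $x \be y$
for all $x,y \in \X$, and if its levels are nested on $\X$:
\begin{equation}
\label{eq:nest}
x \be y \quad\Longrightarrow\quad x \unrhd_{b'} y
\qquad \text{whenever } b \le b'.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:grid}
The grid with $\theta_b = 1/3$ for even $b$ and $\theta_b = 2/3$ for
odd $b$ is admissible for every $f$. The grid with $\theta_b = 0$ is
admissible for every $f \ge 0$.
\end{lemma}

\begin{proof}
In both cases all $r_b(f_i(x))$ vanish for large $b$. Moreover,
$n_b = 2\theta_{b+1} - \theta_b$ is an integer, so
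$r_{b+1}(z) = \lfloor (2^{-b}z + \theta_b + n_b)/2 \rfloor
= \lfloor (r_b(z) + n_b)/2 \rfloor$ is a nondecreasing function of
$r_b(z)$. Together with (\ref{eq:eps}) this gives (\ref{eq:nest}).
\end{proof}

\begin{algorithm}[t]
  \caption{$\up(\A,x)$, the rule of \cite{L07}}
  \label{up}
  \begin{algorithmic}[1]
    \STATE $\A' \leftarrow \A \cup \{x\}$, \quad
      $\M \leftarrow \{a \in \A' \mid \text{no member of } \A'
      \text{ dominates } a\}$
    \STATE \textbf{if} $a \succeq x$ for some $a \in \A$
      \textbf{then return} $\A$
    \STATE \textbf{if} $|\M| \le k$ \textbf{then return} $\M$
    \STATE $\beta \leftarrow$ the least $b \in \Zed$ for which $\A'$
      is not $b$-independent
    \STATE $\D \leftarrow \{a \in \A' \mid a' \unrhd_\beta a
      \text{ for some } a' \in \A' \setminus \{a\}\}$
    \STATE \textbf{if} $x \in \D$ \textbf{then return} $\A$
    \STATE \textbf{return} $\A' \setminus \{a\}$ for a uniformly
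      random $a \in \D$
  \end{algorithmic}
\end{algorithm}

Fix any admissible grid. By induction, every archive is independent
and has at most $k$ members. Indeed, after line~2 the members of $\A'$
have distinct objective vectors, so $\M$ is independent. If line~4 is
reached, then $\A' = \M$ has $k+1$ members, one of which is dropped.
In that case $\A'$ is $b$-independent for small $b$ but not for large
$b$, so $\beta$ exists and $\D \ne \emptyset$.

The \emph{level} of a call of $\up$ is the number $\beta$ of line~4,
with $\beta = -\infty$ if that line is not reached. The call
\emph{accepts} $x$ if it ends in line~3 or~7, in which case $x$ is a
new member of the archive. Otherwise it \emph{rejects} $x$ and the
archive is unchanged. Both the level and the decision depend only on
$(\A,x)$.

\begin{lemma}
\label{lem:call}
Let the call $\up(\A,x)$ have level $\beta$.
\begin{enumerate}
\item[(a)] It rejects $x$ if and only if $\A$ $\beta$-covers $x$.
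\item[(b)] For $b \ge \beta$, every point $b$-covered by $\A$ is
  $b$-covered by the new archive.
\item[(c)] For $b < \beta$, the set $\A \cup \{x\}$ is $b$-independent
  and has $k+1$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the test in line~2 if $\beta = -\infty$, and the test in
line~6 otherwise. A deleted point is $\beta$-covered by the new
archive: in line~3 it lies below a member of $\M$, and in line~7 it
belongs to $\D$. So (b) follows from (\ref{eq:nest}) and transitivity.
In (c), line~4 is reached, so $\A'$ is an independent set of size
$k+1$, and the claim is the minimality of $\beta$.
\end{proof}

\begin{theorem}
\label{the:stop}
For every input sequence and all choices in line~7, the archive changes
only finitely often.
\end{theorem}

\begin{proof}
Suppose not. There are finitely many pairs $(\A,x)$, so only finitely
many levels occur. Let $b$ be the highest level with infinitely many
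acceptances, and let $x$ be a point that is accepted infinitely often
on level $b$. Wait until all acceptances on higher levels are over and
$x$ is accepted once more. The archive now contains $x$, so by
Lemma~\ref{lem:call}(b) it $b$-covers $x$ forever. By
Lemma~\ref{lem:call}(a), $x$ is never again accepted on level $b$, a
contradiction.
\end{proof}

Call an archive \emph{stable} if it rejects every point of $\X$.

\begin{theorem}
\label{the:pareto}
Every stable archive $\A$ is a subset of $\X^*$.
\end{theorem}

\begin{proof}
Suppose $x \succ a$ with $a \in \A$. Since $\A$ is independent, no
$a' \in \A$ satisfies $a' \succeq x$. Since $a \notin \M$, we have
$|\M| \le k$. So line~3 accepts $x$, a contradiction.
\end{proof}

\begin{theorem}
\label{the:cover}
If some set $\C \subseteq \X$ with $|\C| \le k$ $b$-covers $\X$, then
so does every stable archive $\A$.
\end{theorem}

\begin{proof}
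A point that $\A$ does not $b$-cover can be rejected only on a level
above $b$, by Lemma~\ref{lem:call}(a) and (\ref{eq:nest}). Hence, by
Lemma~\ref{lem:call}(c),
\begin{equation}
\label{eq:key}
\text{if $\A$ does not $b$-cover $x$, then $\A \cup \{x\}$ is
$b$-independent of size $k+1$.}
\end{equation}
Suppose that such an $x$ exists. By the pigeonhole principle there are
$c \in \C$ and distinct $u,v \in \A \cup \{x\}$ with $c \be u$ and
$c \be v$. We may assume $u \in \A$. No $a \in \A$ satisfies
$a \be c$, because transitivity and $b$-independence would give
$u = a = v$. Thus $c \notin \A$, and (\ref{eq:key}) applied to $c$
shows that $\A \cup \{c\}$ is $b$-independent. This contradicts
$c \be u$.
\end{proof}

The main result follows.

\begin{theorem}
\label{the:main}
For any admissible grid, let $\delta \in \Zed \cup \{-\infty\}$ be the
least level $b$ such that some subset of $\X^*$ with at most $k$
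members $b$-covers $\X$. With probability one, $\A_t$ converges to an
$\e$-Pareto set of size at most $k$, where $\e = 2^\delta$.
\end{theorem}

\begin{proof}
The level $\delta$ exists, since one point of $\X^*$ suffices for
large $b$ and $\be$ equals $\unrhd_{-\infty}$ for small $b$. By
Theorem~\ref{the:stop}, $\A_t$ is eventually equal to some archive
$\A$. With probability one, every point of $\X$ is drawn infinitely
often, and then $\A$ is stable. By Theorems~\ref{the:pareto}
and~\ref{the:cover}, it lies in $\X^*$ and $\delta$-covers $\X$. By
(\ref{eq:eps}), it is a $2^\delta$-Pareto set.
\end{proof}

This completes the proof. The rest of the section compares it with the
text of \cite{L07}.

If $\delta$ is finite, a stable archive does not $(\delta-1)$-cover
$\X$. Statement (\ref{eq:key}), which holds on every level, then shows
that the archive consists of exactly $k$ points in different boxes of
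level $\delta-1$. This is the additional spreading property in
\cite[Theorem~3]{L07}.

The proof of that theorem concludes directly from a $b$-independent
set of size $k+1$ that no $k$ points $b$-cover $\X$. This inference is
not valid by itself. For $k = 1$ and $\theta_b = 0$, the vectors
$(1,3)$ and $(3,1)$ are $1$-independent, although $(2,2)$ $1$-covers
both. The second use of (\ref{eq:key}), for the point $c$, supplies
the missing step.

Finally, the requirement of nested levels cannot be dropped.

\begin{example}
\label{ex}
Take $\theta_b = 1/2$ as in \cite{L07}, $k = 1$ and $\X = \{p,q,s\}$,
with the following objective vectors and box indices.
\[
\begin{array}{c|c|ccc}
  & f      & b=1   & b=2   & b=3   \\ \hline
p & (5,6)  & (3,3) & (1,2) & (1,1) \\
q & (8,5)  & (4,3) & (2,1) & (1,1) \\
s & (10,3) & (5,2) & (3,1) & (1,0)
\end{array}
\]
Here $q \unrhd_1 p$ holds but $q \unrhd_2 p$ does not, so
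(\ref{eq:nest}) fails. For $b \le 0$ the indices are $2^{-b}f$, and no
two points are comparable. The pairs $\{p,q\}$, $\{q,s\}$ and
$\{s,p\}$ first become comparable on levels $1$, $2$ and $3$, where
$q$, $s$ and $p$, respectively, is strictly better. So $q$ replaces
$p$, $s$ replaces $q$, and $p$ replaces $s$. Almost surely each point
is drawn infinitely often, and the archive then changes infinitely
often.
\end{example}

\section{Conclusions}

The convergence theorem for the multilevel grid archive was derived
from three facts about a single update, without constructing a quality
indicator. The uniform distribution of the samples was used only to
ensure that every point appears infinitely often, and the distribution
in line~7 was not used at all. The result therefore holds for any
search method that almost surely offers every point infinitely often,
with any choice of the deleted member of $\D$. The finiteness of $\X$
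is used in Theorem~\ref{the:stop}, and we make no claim about
continuous search spaces.

\begin{thebibliography}{9}

\bibitem{KC03}
J.~D. Knowles and D.~Corne.
Properties of an adaptive archiving algorithm for storing nondominated
vectors.
\emph{IEEE Transactions on Evolutionary Computation}, 7(2):100--116,
2003.

\bibitem{L07}
M.~Laumanns.
Stochastic convergence of random search to fixed size Pareto set
approximations.
arXiv:0711.2949, 2007.

\bibitem{LTDZ02}
M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler.
Combining convergence and diversity in evolutionary multiobjective
optimization.
\emph{Evolutionary Computation}, 10(3):263--282, 2002.

\bibitem{LZ11}
M.~Laumanns and R.~Zenklusen.
Stochastic convergence of random search methods to fixed size Pareto
front approximations.
\emph{European Journal of Operational Research}, 213(2):414--421, 2011.

\bibitem{LLY23}
M.~Li, M.~L\'opez-Ib\'a\~nez, and X.~Yao.
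Multi-objective archiving.
arXiv:2303.09685, 2023.

\bibitem{LKL11}
M.~L\'opez-Ib\'a\~nez, J.~Knowles, and M.~Laumanns.
On sequential online archiving of objective vectors.
In \emph{Evolutionary Multi-Criterion Optimization (EMO 2011)}, LNCS
6576, pages 46--60. Springer, 2011.

\bibitem{O25}
A.~Opris.
A first runtime analysis of the PAES-25: An enhanced variant of the
Pareto Archived Evolution Strategy.
arXiv:2507.03666, 2025.

\bibitem{RA00}
G.~Rudolph and A.~Agapie.
Convergence properties of some multi-objective evolutionary algorithms.
In \emph{Congress on Evolutionary Computation (CEC 2000)}, volume~2,
pages 1010--1016. IEEE Press, 2000.

\end{thebibliography}

\end{document}
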